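# A Short Proof of Martingale-Based Posterior Consistency for Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosal and Tang (2006) gave a martingale criterion for the posterior probability of a set of transition densities to vanish. It assumes an ergodic process, the Kullback-Leibler property of the prior, and a Kolmogorov-type variance condition. We prove their theorem with no martingale limit theorem and no maximal inequality. A running sum is reset to zero whenever it leaves a linear band, and one second moment inequality shows that the expected number of resets is finite. As in the original, ergodicity is used in the form of a strong law for log-likelihood ratios. We state this assumption explicitly, because it can fail for a fixed starting point when densities vanish.

*AMS (2000) subject classification.* Primary 62G20; secondary 60F15, 62M05.

*Keywords and phrases.* Borel-Cantelli lemma, Markov process, martingale, posterior consistency, transition density.

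## 1 Introduction

Consider an ergodic Markov process $X_0,X_1,\ldots$ whose true transition density $f_0(y|x)$ and stationary density $\pi_0(x)$ are taken relative to a σ-finite measure $\nu$. The law of $X_0$ is known, and may be degenerate. A prior $\Pi$ is placed on a class $\mathcal F$ of transition densities, with $f(y|x)$ jointly measurable in $(f,x,y)$. The posterior probability of a measurable set $A\subset\mathcal F$ is

$$\Pi(A|X_0,\ldots,X_n)=\frac{\int_A\prod_{i=1}^n f(X_i|X_{i-1})\,d\Pi(f)}{\int_{\mathcal F}\prod_{i=1}^n f(X_i|X_{i-1})\,d\Pi(f)}.\tag{1.1}$$

Consistency requires (1.1) to tend to zero almost surely under $f_0$ when $A$ is the complement of a neighborhood of $f_0$.

For i.i.d. data, Schwartz (1965) controlled the denominator by a Kullback-Leibler condition and the numerator by tests. Walker (2004) replaced the tests by a martingale built from predictive densities, and Ghosal and Tang (2006, Theorem 2.1) carried this to Markov processes. Other sufficient conditions for Markov models were given by Antoniano-Villalobos and Walker (2015) and Chae and Walker (2019), and Hellinger rates by Martin and Hong (2012).

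Both Walker (2004) and Ghosal and Tang (2006) quote the central step of the argument, a strong law for martingales with possibly unbounded variances. The usual proof of that law passes through a maximal or upcrossing inequality, the martingale convergence theorem and Kronecker's lemma. Shorter routes first establish a maximal inequality and then apply it to tails or to dyadic blocks; see Hájek and Rényi (1955) and Chow (1960). In this note, all of that is replaced by the single inequality (2.12) and the first Borel-Cantelli lemma. This is the sense in which the proof is simpler: it remains under a page long when the quoted step is proved as well. The argument also covers the predictive and sample-dependent results of Ghosal and Tang, which they proved separately.

The identity (2.5) below is Walker's, and our treatment of the denominator is Schwartz's. Restarting a martingale after each large excursion is the device behind martingale jump inequalities (Lépingle, 1976; Pisier and Xu, 1988). Weighting second moments by $n^{-2}$ goes back, in this form, to Hájek and Rényi. Our contribution is to let the restarting threshold grow linearly, so that the strong law follows directly. We have not seen this proof elsewhere, although an argument so elementary may have been noticed before.

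## 2 Main Results

Write $\mathcal G_n=\sigma(X_0,\ldots,X_n)$, and for a set $A$ with $\Pi(A)>0$ put

$$R_n(f)=\prod_{i=1}^n\frac{f(X_i|X_{i-1})}{f_0(X_i|X_{i-1})},\qquad L_n=\int_A R_n\,d\Pi,\qquad I_n=\int_{\mathcal F}R_n\,d\Pi,\tag{2.1}$$

with $R_0=1$. Then (1.1) equals $L_n/I_n$. Both integrals are finite a.s., since $\mathrm E R_n(f)\le1$. Define

$$K(f)=\iint\pi_0(x)f_0(y|x)\log\frac{f_0(y|x)}{f(y|x)}\,d\nu(y)\,d\nu(x).\tag{2.2}$$

The prior has the *Kullback-Leibler property* if $\Pi(f:K(f)<\epsilon)>0$ for every $\epsilon>0$. By *ergodicity* we mean that, for $\Pi$-almost every $f$ with $K(f)<\infty$,

$$n^{-1}\log R_n(f)\to-K(f)\quad\text{a.s.}\tag{2.3}$$

This is the strong law that Ghosal and Tang (2006) invoke for their (2.5); see Remark 2.2.

The predictive density restricted to $A$, and its likelihood ratio, are

$$f_{n,A}(y|x)=L_n^{-1}\int_A f(y|x)R_n(f)\,d\Pi(f),\qquad r_n=\frac{f_{n,A}(X_{n+1}|X_n)}{f_0(X_{n+1}|X_n)}.\tag{2.4}$$

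If $L_n=0$, any fixed transition density may serve as $f_{n,A}$. In either case the definitions give

$$L_{n+1}=r_nL_n.\tag{2.5}$$

A measurable function $T:[0,\infty)\to[-\infty,\infty)$ determines the discrepancy

$$d(f_0,f|x)=-\int T\Big(\frac{f(y|x)}{f_0(y|x)}\Big)f_0(y|x)\,d\nu(y).\tag{2.6}$$

Set $Y_n=T(r_n)$ and $d_n=d(f_0,f_{n,A}|X_n)$. Given $\mathcal G_n$, the function $f_{n,A}$ is fixed and $X_{n+1}$ has density $f_0(\cdot|X_n)$. Hence $\mathrm E(Y_n|\mathcal G_n)=-d_n$.

**Theorem 2.1.** *Suppose that every $d_n$ is finite a.s. and that*

$$\sum_{n=1}^\infty n^{-2}\operatorname{var}(Y_n)<\infty.\tag{2.7}$$

(i) *Almost surely,*

$$N^{-1}\sum_{n=0}^{N-1}(Y_n+d_n)\to0.\tag{2.8}$$

*Hence $\limsup_N N^{-1}\sum_{n=0}^{N-1}Y_n<0$ a.s. if and only if*

$$\liminf_{N\to\infty}N^{-1}\sum_{n=0}^{N-1}d_n>0\quad\text{a.s.}\tag{2.9}$$

(ii) *Suppose also that $T(x)\ge b\log x$ for some $b>0$, that the process is ergodic in the sense of (2.3), and that the Kullback-Leibler property holds. Then*

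$$\limsup_{N\to\infty}N^{-1}\Big\{b\log\Pi(A|X_0,\ldots,X_N)+\sum_{n=0}^{N-1}d_n\Big\}\le0\quad\text{a.s.}\tag{2.10}$$

*In particular, (2.9) implies that $\Pi(A|X_0,\ldots,X_N)\to0$ a.s.*

**Remark 2.1.** Part (i) and the last sentence of part (ii) are the conclusions of Theorem 2.1 of Ghosal and Tang (2006). Their condition (2.11) is our (2.6). Their requirements that $T$ be increasing and $d$ be distance-like are not needed. We allow $T(0)=-\infty$ in order to include $T=\log$, for which a two-sided form of (2.10) appears in Walker (2004, Section 3.3) for i.i.d. data.

**Remark 2.2.** The quantity $n^{-1}\log R_n(f)$ is an average of the function $\log(f/f_0)$ over the pairs $(X_{i-1},X_i)$. This function is integrable under the stationary law when $K(f)<\infty$. Thus (2.3) holds in each of the following cases.

(a) The stationary version of the process is ergodic and the law of $X_0$ is absolutely continuous with respect to $\pi_0\,d\nu$. This is Birkhoff's theorem.

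(b) The process is positive Harris recurrent, the law of $X_0$ is arbitrary, and every $f\in\mathcal F$ is positive wherever $f_0$ is. For a positive Harris chain, here the chain of pairs, averages of a real-valued integrable function converge a.s. to its stationary mean from any start (Meyn and Tweedie, 1993, Theorem 17.0.1).

Example 3.2 shows that the consistency conclusion, here and in the original, can fail if ergodicity is read so loosely that (2.3) is lost.

**Proof of Theorem 2.1.** (i) Let $\xi_n=Y_n+d_n$, which is a.s. finite and $\mathcal G_{n+1}$-measurable. For $n\ge1$ we have $\mathrm E(\xi_n|\mathcal G_n)=0$ and $\mathrm E\xi_n^2\le\operatorname{var}(Y_n)$.

Fix $\epsilon>0$. We add up the $\xi_n$, but reset the total to zero whenever it exceeds $\epsilon n$ in absolute value. That is, $V_0=0$ and, for $n\ge1$,

$$B_n=\{|V_{n-1}+\xi_n|>\epsilon n\},\qquad V_n=(V_{n-1}+\xi_n)\,1_{B_n^c}.\tag{2.11}$$

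By construction, $|V_n|\le\epsilon n$ and

$$V_n^2+\epsilon^2n^21_{B_n}\le(V_{n-1}+\xi_n)^2.$$

Since $V_{n-1}$ is bounded and $\mathcal G_n$-measurable, $\mathrm E(V_{n-1}\xi_n)=0$. Taking expectations, dividing by $n^2$ and decreasing the first term, we get

$$\frac{\mathrm EV_n^2}{(n+1)^2}+\epsilon^2\,\mathrm P(B_n)\le\frac{\mathrm EV_{n-1}^2}{n^2}+\frac{\operatorname{var}(Y_n)}{n^2}.\tag{2.12}$$

On summing over $n$, the terms in $V$ telescope and leave

$$\epsilon^2\sum_{n\ge1}\mathrm P(B_n)\le\sum_{n\ge1}n^{-2}\operatorname{var}(Y_n)<\infty.$$

By the Borel-Cantelli lemma, there is a.s. a time $m$ after which no reset occurs. From then on $V_n$ and $\xi_0+\cdots+\xi_n$ differ by a constant. As $|V_n|\le\epsilon n$, it follows that $\limsup_N N^{-1}|\sum_{n<N}\xi_n|\le\epsilon$. Taking $\epsilon=1,\frac12,\frac13,\ldots$ proves (2.8), and the equivalence follows at once.

(ii) By (2.5), $L_N\le\prod_{n<N}r_n$, so that $b\log L_N\le\sum_{n<N}Y_n$. Therefore

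$$b\log\frac{L_N}{I_N}+\sum_{n<N}d_n\le\sum_{n<N}\xi_n-b\log I_N.\tag{2.13}$$

The sum on the right is $o(N)$ by part (i). For the last term, fix $\epsilon>0$ and let $U=\{f:K(f)<\epsilon\}$, which has positive prior probability. By (2.3) and Fubini's theorem, almost surely $e^{N\epsilon}R_N(f)\to\infty$ for $\Pi$-almost every $f\in U$. Fatou's lemma then gives

$$e^{N\epsilon}I_N\ge\int_Ue^{N\epsilon}R_N\,d\Pi\to\infty.$$

Taking $\epsilon=1,\frac12,\frac13,\ldots$ again, we obtain $\liminf_N N^{-1}\log I_N\ge0$ a.s., and (2.13) yields (2.10). Under (2.9), this forces $\limsup_N N^{-1}\log\Pi(A|X_0,\ldots,X_N)<0$ a.s. □

The next statement is Corollary 2.1 of Ghosal and Tang (2006).

**Corollary 2.1** (Predictive consistency). *If $d\ge0$ and the assumptions of Theorem 2.1(ii) hold with $A=\mathcal F$, then $N^{-1}\sum_{n=0}^{N-1}d(f_0,f_{n,\mathcal F}|X_n)\to0$ a.s.*

**Proof.** The logarithm in (2.10) is zero. □

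The set $A$ may also shrink with the data. Let $A_0\supset A_1\supset\cdots$ be random subsets of $\mathcal F$ such that $1\{f\in A_n\}$ is a jointly measurable function of $(f,X_0,\ldots,X_n)$. Define $L_n$, $r_n$, $Y_n$ and $d_n$ with $A_n$ in place of $A$.

**Theorem 2.2.** *With these definitions and under the same assumptions, Theorem 2.1 holds with $\Pi(A_N|X_0,\ldots,X_N)$ in place of $\Pi(A|X_0,\ldots,X_N)$.*

**Proof.** We have $L_0\le1$ and $L_{n+1}\le\int_{A_n}R_{n+1}\,d\Pi=r_nL_n$. Hence $L_N\le\prod_{n<N}r_n$, which is the only use made of (2.5) above. □

## 3 Applications

**Example 3.1.** Take $T(x)=2(\sqrt x-1)$ and $b=1$. Then $d$ is the squared Hellinger distance $h^2$ between conditional densities, and $\operatorname{var}(Y_n)\le4\,\mathrm Er_n\le4$. So (2.7) is automatic, and Theorem 2.2 gives Theorem 2.2 of Ghosal and Tang (2006).

The bound (2.10) also supplies an exponent. Assume the Kullback-Leibler property and case (b) of Remark 2.2. Let $\psi$ be measurable with $|\psi|\le1$, let $\eta>0$, and let $C$ be a set of states with stationary probability $p>0$. Suppose that $\Pi(A)>0$ and that each $f\in A$ satisfies

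$$\int\psi(x,y)\{f(y|x)-f_0(y|x)\}\,d\nu(y)\ge\eta\quad\text{for all }x\in C.\tag{3.1}$$

Being an average of members of $A$, the density $f_{n,A}$ satisfies (3.1) too. The $L_1$-distance is at most $2h$, so $d_n\ge\frac14\eta^2\,1\{X_n\in C\}$. The frequency of visits to $C$ tends to $p$, and (2.10) gives

$$\limsup_{N\to\infty}N^{-1}\log\Pi(A|X_0,\ldots,X_N)\le-p\eta^2/4\quad\text{a.s.}$$

**Example 3.2.** Some care is needed in applying the theorem with a fixed start. Let the states be $0,1,2$, with $X_0=0$ and $f_0(\cdot|x)=(0,\frac12,\frac12)$ for every $x$. The process is stationary from time 1 onward. Let $f_1$ agree with $f_0$, except that $f_1(\cdot|0)=(0,1,0)$. Let $f_2(\cdot|x)=(0,\frac13,\frac23)$ for every $x$. Give $f_1$ and $f_2$ prior mass $\frac12$ each.

Since $K(f_1)=0$, the Kullback-Leibler property holds. For $A=\{f_2\}$ and $T$ as in Example 3.1, $d_n$ is a positive constant, so (2.7) and (2.9) hold as well. Yet on the event $\{X_1=2\}$, which has probability $\frac12$, we have $R_n(f_1)=0$ and $\Pi(A|X_0,\ldots,X_n)=1$ for all $n\ge1$. The assumption that fails is (2.3).
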